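\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\wlin}{w_{\mathrm{lin}}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}

\title[Limits of weighted Poincar\'e chaos expansions]{On the limits of weighted Poincar\'e chaos expansions for Global Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truncated Poincar\'e chaos expansions give lower bounds on total Sobol indices, and a weight can be chosen to reduce their bias. We determine how much this choice can achieve when the first $N$ eigenfunctions of a bounded input are kept. We consider smooth models that are non-degenerate, in the sense that their first two derivatives in this input are linearly independent functions of the other inputs. In a first part, the weight may depend on the model and on $N$. For every continuous input density bounded away from zero, the best algebraic rate of the bias is then that of the squared error of free-knot piecewise polynomial approximation of the Lorenz curve of the input. In particular, for each non-integer $s>1$ there is a $C^s$ density for which the best possible bias is $N^{-2s-4+o(1)}$, even for polynomial models, and the Stein kernel attains this rate. In a second part, the weight is fixed, and we remove the loss in the exponent. For a triangular input, such as the downstream level of the classical flood model, the Stein kernel gives a bias $O(N^{-7})$ and no weight gives $o(N^{-7})$.
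\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Let $f(X)$ be the output of a model with independent inputs $X=(X_1,\dots,X_d)$. In Global Sensitivity Analysis (GSA), the influence of $X_i$ is measured by the total Sobol index
\[
S_i^\tot=\frac{\Esp[\Var(f(X)\,|\,X_{-i})]}{\Var(f(X))},
\]
where $X_{-i}$ collects the other inputs. Parseval's formula in a tensor basis writes this index as a series of squares, so every partial sum is a lower bound. The Poincar\'e chaos of \cite{RGI,LRGIMS} uses the eigenfunctions of a diffusion operator. Their derivatives are again orthogonal, so the coefficients can be estimated from the gradient of $f$.

Heredia, Joulin and Roustant \cite{HJR} introduced a weight $w$ in this construction. If $X_i$ has density $\rho$, the basis consists of the eigenfunctions of
\[
L_wg=\frac1\rho\,(w\rho g')'.
\]
A suitable weight turns a prescribed strictly monotonic function into the first eigenfunction. Linear functions correspond to the Stein kernel $\wlin$; see also \cite{GS,Song}. For a model of product form
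\begin{equation}\label{eq:product}
f(x)=u(x_{-i})+g(x_i)\,v(x_{-i})
\end{equation}
with $g'>0$, one eigenfunction in the variable $x_i$ therefore suffices. The experiments of \cite{HJR} show that weights can improve the lower bounds markedly.

A weight is an infinite-dimensional parameter. One may thus hope that a well chosen one makes the expansion of any smooth model converge as fast as its polynomial chaos expansion. We show that this is false, and we identify the best rate.

The closest result we know is due to Roustant, L\"uthen, Heredia and Sudret \cite[Proposition 3]{RLHS}. It gives an $L^2$ error $O(N^{-2k})$ on $H^{2k}$ when $w$ and $(w\rho)'/\rho$ are $C^{2k-2}$, $w\rho$ vanishes at the boundary and $1/(w\rho)$ is integrable. It follows the classical analysis of singular Sturm--Liouville expansions \cite{GO,CHQZ}, where the operator is given and the obstruction to fast convergence lies at the boundary. Here we optimize over all operators with a given invariant measure. The obstruction we find lies in the interior, and no weight removes it.

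\subsection{Contributions and plan}
Section \ref{sec:back} sets the framework. Inputs are bounded, and $R_N(f,w)$ denotes the bias of the lower bound that keeps the first $N$ non-constant eigenfunctions in the variable $x_i$. Section \ref{sec:main} contains three one-dimensional theorems. Section \ref{sec:gsa} transfers them to smooth non-degenerate models (Definition \ref{def:nd}), of which $X_1+X_1^2X_2$ is the simplest. For such models the results read as follows.

Firstly, let $\rho$ be continuous and bounded away from zero. We bound $R_N(f,w)$ from below, uniformly in $w$, in terms of the approximation of the Lorenz curve of $X_i$ by piecewise polynomials with $N^{1+\delta}$ free knots. Weights that depend on the model, on the data or on $N$ are thus covered. This is our main result.

Secondly, under the same assumption on $\rho$, we construct weights that achieve the corresponding error with $N^{1-\delta}$ knots. They do not vanish and do not depend on the model. The two bounds together determine the optimal exponent for each such density.

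Thirdly, we consider a fixed weight. For $s>1$, a bias $O(N^{-2s-4})$ forces $\rho$ to have Besov regularity $s$ inside its support. Conversely, $\wlin$ attains this rate when $\rho$ is positive and has this regularity up to the boundary. This converse is a variant of the argument of \cite{CHQZ,RLHS}. It does not use the integrability of $1/(w\rho)$, which fails for $\wlin$.

Section \ref{sec:appli} treats two toy examples and the flood model.

That the action of $L_w$ on two functions determines its coefficients is the starting point of Bochner's classification \cite{Bochner}, and our lower bounds may be seen as quantitative versions of this observation. The difficulty is that nothing is known about the weight: it may be rough, and it may nearly disconnect the interval.

\section{Background on weighted Poincar\'e chaos}\label{sec:back}

Let $[a,b]$ be a compact interval. Throughout, $\mu$ is a probability measure whose density $\rho$ is continuous on $[a,b]$ and positive on $(a,b)$. We write $\mu\in\mathcal P_+$ if $\rho$ is positive on $[a,b]$. A \emph{weight} is a continuous function on $[a,b]$ that is positive on $(a,b)$. It is \emph{non-vanishing} if it is positive on $[a,b]$. The weights constructed below are piecewise $C^1$ when $\rho$ is, so our results also hold within the classes of \cite{HJR}. With $\bar x$ the mean of $\mu$, the Stein kernel is
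\[
\wlin(x)=\frac1{\rho(x)}\int_a^x(\bar x-y)\rho(y)\,dy .
\]

Let $A=-L=-L_w$ be the self-adjoint operator on $L^2(\mu)$ associated with the form $\int w\,(\phi')^2d\mu$ on $H^1(\mu,w)=\{\phi\in L^2(\mu):w^{1/2}\phi'\in L^2(\mu)\}$. Lipschitz functions are dense in this space: truncate $\phi$, make it constant near $a$ and $b$, and regularize. Testing against them, we see that a function $\phi\in H^1(\mu,w)$ belongs to $\D(A)$, with $L\phi=\psi$, if and only if $\psi\in L^2(\mu)$ is centered and
\begin{equation}\label{eq:flux}
(w\rho\,\phi')(x)=\int_a^x\psi\,d\mu .
\end{equation}

\begin{Def}
A weight is admissible if $A$ has compact resolvent. We then denote by $0=\lambda_0<\lambda_1<\cdots$ its eigenvalues, by $e_0,e_1,\dots$ its orthonormal eigenfunctions, and by $\pi_N$ the orthogonal projection on $\mathrm{span}(e_0,\dots,e_N)$. We set
\[
d_N(g,w)=\|g-\pi_Ng\|_{L^2(\mu)} .
\]
\end{Def}

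If $\mu\in\mathcal P_+$, every non-vanishing weight is admissible. Since one function can be made an eigenfunction, lower bounds must involve two.

\begin{Def}
Two functions $g_1,g_2\in C^\infty([a,b])$ form a non-degenerate pair on a compact interval $I\subset[a,b]$ if $g_1'>0$ and $(g_2'/g_1')'>0$ on $I$. We then write $\veps_N(w)=d_N(g_1,w)+d_N(g_2,w)$.
\end{Def}

The basic example is the pair $(x,x^2)$.

Let $F$ be the distribution function of $\mu$, let $Q=F^{-1}$, and let
\[
\Lambda(t)=\int_0^tQ(s)\,ds,\qquad t\in[0,1],
\]
be the (generalized) \emph{Lorenz curve} of $\mu$. For an interval $T\subset[0,1]$, we denote by $\sigma_{n,m}(\Lambda;T)$ the distance in $L^2(T)$ from $\Lambda$ to the piecewise polynomials of degree less than $m$ with at most $n$ pieces. The knots are free and no continuity is required. We omit $T$ when $T=[0,1]$.

In Sections \ref{sec:lower} and \ref{sec:upper} we work in the variable $t=F(x)$ and identify $\phi$ with $\phi\circ Q$, so that $L^2(\mu)=L^2(0,1)$. The weight is encoded by the measure $dr=dx/(w\rho)$, which has a continuous positive density on $(0,1)$. We call $D\phi=d\phi/dr$ the \emph{flux} of $\phi$. Then
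\[
L\phi=\frac{d}{dt}D\phi,\qquad \int w\Big(\frac{d\phi}{dx}\Big)^2d\mu=\int(D\phi)^2\,dr .
\]
We shall also use the Gagliardo--Nirenberg inequality \cite{Nir} on a bounded interval,
\begin{equation}\label{eq:GN}
\|(e')^2\|_{L^2}\le C\,\|e\|_{L^2}\,\|e\|_{W^{2,\infty}},
\end{equation}
where $C$ depends only on upper and lower bounds for the length of the interval.

\section{Main results on weighted eigenfunction expansions}\label{sec:main}

\subsection{A lower bound valid for all weights}\label{sec:lower}

\begin{theo}\label{th:lower}
Let $\mu\in\mathcal P_+$ and let $(g_1,g_2)$ be a non-degenerate pair on $I$. For all $\delta,M>0$ there exist $m$ and $C$ such that, for every $N\ge1$ and every admissible weight $w$,
\[
\sigma_{n,m}(\Lambda;F(I))\le C\big(\veps_N(w)+N^{-M}\big),\qquad n=\lceil N^{1+\delta}\rceil .
\]
The constants $m$ and $C$ depend neither on $w$ nor on $N$.
\end{theo}

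We shall cut $[0,1]$ into pieces on which $\pi_Ng_1$ and $\pi_Ng_2$ almost belong to the kernel of a power of $L$. On each piece, after rescaling, the following rigidity lemma applies. Its constant does not depend on $r$, and its error is linear in $\eta$.

\begin{lem}\label{lem:rigid}
Fix $\kappa\ge1$ and integers $K,m\ge1$. Assume the following.
\begin{itemize}
\item $Q\in C^1([0,1])$ satisfies $Q(0)=0$ and $\kappa^{-1}\le Q'\le\kappa$.
\item $\gamma,\vartheta\in C^\infty(\R)$ vanish at $0$ and satisfy $\gamma',\vartheta'\ge\kappa^{-1}$. Their derivatives of orders $1$ to $m+2$ are bounded by $\kappa$.
\item $r$ has a continuous positive density on $[0,1]$, and $L^KU=L^KV=0$ on $[0,1]$, with no boundary condition.
\item $DU$ has constant sign and $\sup|DU|\le2\inf|DU|$.
\end{itemize}
Set $\tilde\gamma(y)=\int_0^y\vartheta\gamma'$ and $\eta=\|U-\gamma(Q)\|_{L^2}+\|V-\tilde\gamma(Q)\|_{L^2}$. Then there is a function $\Phi$ such that
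\[
\|\Phi\|_{W^{m,\infty}}\le C\qquad\text{and}\qquad\Big\|\int_0^{\cdot}Q-\Phi\Big\|_{L^2}\le C\eta,
\]
where $C$ depends only on $\kappa$, $K$ and $m$.
\end{lem}

\begin{proof}
The positive constants $c,C,\eta_0$ depend only on $\kappa,K,m$. If $\eta>\eta_0$, take $\Phi=0$. We may thus assume that $\eta$ is as small as we wish.

\smallskip
\noindent\textit{Step 1: a priori bounds.}
The function $U$ is monotonic and close to $\gamma(Q)$, whose derivative lies in $[\kappa^{-2},\kappa^2]$. Hence $U$ is increasing. Multiplying $r$ by a constant, we assume $1\le DU\le2$.

The set $J=\{|U|\le\kappa^2+1\}$ is an interval whose complement has length at most $\eta^2\le1/2$. It is enough to construct $\Phi$ on $J$. Indeed, we can then extend it by its Taylor polynomials, and the complement contributes at most $C\eta$ to the error. From now on we work on $J$.

We have $r(J)\le\operatorname{osc}_JU\le C$. Let $\ell=9^{-K}/2$. In a subinterval of length $\ell$, each outer third contains a point where $|U-\gamma(Q)|\le\eta\sqrt{3/\ell}$. So $U$ increases by at least $c$ on this subinterval, and the $r$-measure of the subinterval is at least $c/2$.

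Let $Y_0\in\{U,V\}$, and define $Y_1=DY_0$, $Y_2=Y_1'$, $Y_3=DY_2$, and so on, so that $Y_{2K}=0$. We claim that, for $j<2K$, each subinterval of length $3^j\ell$ contains a point where $|Y_j|\le C$. For $j=0$ this follows from $\|Y_0\|_{L^2}\le C$. To pass from $j$ to $j+1$, take such a point in each outer third. The increment of $Y_j$ between these points is the integral of $Y_{j+1}$ against $dr$ or $dt$, over a set of measure at least $c$, and the mean value theorem gives the claim. Integrating back from $Y_{2K}=0$, we obtain $\sup_J|Y_j|\le C$ for all $j$.

\smallskip
\noindent\textit{Step 2: $Q$ is weakly close to a function of the fluxes.}
We call a function \emph{Lipschitz} if its $W^{1,\infty}$ norm is at most $C$. We write $\phi\approx\psi$ if $\|\phi-\psi\|_{L^2}\le C\eta$, and $\phi\equiv\psi$ if this holds after adding a constant to $\psi$. The sign $\int$ denotes the primitive vanishing at the left endpoint. For Lipschitz $S$ we have two rules:
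\begin{equation}\label{eq:rules}
\phi\approx\psi\ \Longrightarrow\ \int\phi\,dS\equiv\int\psi\,dS,
\qquad
\phi\equiv\psi\ \Longrightarrow\ \int S\,d\phi\equiv\int S\,d\psi .
\end{equation}
The first follows from the Cauchy--Schwarz inequality. The second, in which $\phi$ and $\psi$ are absolutely continuous, follows by integration by parts.

The family $\mathcal Y=\{L^kU,L^kV:0\le k\le K\}$ is stable under $L$. For $Y\in\mathcal Y$, Step 1 shows that $DY$ and $S_Y=DY/DU$ are Lipschitz. Since $dY=S_Y\,dU$, the second rule gives
\begin{equation}\label{eq:Y}
Y\equiv\int S_Y\,d\gamma(Q).
\end{equation}
The measure $r$ no longer appears. By \eqref{eq:Y}, each $Y\in\mathcal Y$ is $\approx$ to a Lipschitz function. The same is then true of $S_Y'=(LY-S_Y\,LU)/DU$.

Define the Lipschitz functions $P=\vartheta^{-1}(S_V)$ and $\zeta=Q-P$. Comparing \eqref{eq:Y} for $Y=V$ with $V\equiv\int\vartheta(Q)\,d\gamma(Q)$, we get
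\[
\int\beta\zeta\,dQ\equiv0,\qquad\text{where }\ \beta=\gamma'(Q)\int_0^1\vartheta'(P+s\zeta)\,ds .
\]
As $1/\beta$ is Lipschitz, it follows that $\int\zeta\,dQ\equiv0$. Inequality \eqref{eq:GN}, applied in the variable $y=Q(t)$ to a suitable primitive of $\zeta$, yields
\begin{equation}\label{eq:sq}
\zeta^2\approx0 .
\end{equation}
Therefore $\int\zeta\,dP\equiv\int\zeta\,dQ-\zeta^2/2\equiv0$. Moreover $P'=S_V'/\vartheta'(P)\approx H$ for some Lipschitz $H$, so that $\int H\zeta\,dt\equiv0$.

We claim that $H\ge1/(2\kappa)$. Otherwise $Q'-H\ge1/(4\kappa)$ on an interval of length $c$, and $Q-\int H\,dt$ is at $L^2$ distance at least $c$ from the constants. This is impossible for small $\eta$, because $Q-\int H\,dt\equiv\zeta$ and $\|\zeta\|_{L^2}\le C\sqrt\eta$ by \eqref{eq:sq}. Hence $1/H$ is Lipschitz, and \eqref{eq:rules} gives
\begin{equation}\label{eq:weak}
\int S\zeta\,dt\equiv0\quad\text{whenever $S$ is $\approx$ to a Lipschitz function.}
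\end{equation}

\smallskip
\noindent\textit{Step 3: the fluxes are almost smooth.}
Let $\xi=\gamma'(P)\zeta$. By \eqref{eq:sq}, $\gamma(Q)\approx\gamma(P)+\xi$. We insert this in \eqref{eq:Y} and integrate by parts. Since $\int S_Y'\xi\,dt\equiv0$ by \eqref{eq:weak}, we obtain
\[
Y\equiv\int S_Y\,d\gamma(P)+S_Y\,\xi .
\]
We apply this to $LY=(DY)'$, integrate once more, and use \eqref{eq:weak} again. For some constant $c_Y$ with $|c_Y|\le C$,
\begin{equation}\label{eq:closed}
DY\equiv c_Y\,t+\int\Big(\int S_{LY}\,d\gamma(P)\Big)dt .
\end{equation}

Let $\mathcal R_j$ be the class of functions that are $\approx$ to a function of $W^{j,\infty}$ norm at most $C$. All the fluxes $DY$, $Y\in\mathcal Y$, belong to $\mathcal R_1$. Suppose that they all belong to $\mathcal R_j$, with $j\le m$. Each of $S_Y$, $P$ and $\gamma(P)$ is a smooth function of $(DY,DU,DV)$, and this vector stays in a compact set on which $DU\ge1$. After multiplication by a cutoff, these smooth functions are bounded in $C^m(\R^3)$. Thus $S_Y$, $P$ and $\gamma(P)$ belong to $\mathcal R_j$.

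Let $\tilde S$ and $\tilde G$ be the corresponding approximants of $S_{LY}$ and $\gamma(P)$. The two rules give
\[
\int S_{LY}\,d\gamma(P)\equiv\int\tilde S\,d\gamma(P)\equiv\int\tilde S\,d\tilde G,
\]
and the last function is bounded in $W^{j,\infty}$. By \eqref{eq:closed}, $DY\in\mathcal R_{j+1}$; the additive constants are bounded because all the functions involved are.

By induction, $P\in\mathcal R_m$. Finally $\int Q\,dt\equiv\int P\,dt$ by \eqref{eq:weak}, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We may assume that $N$ is large. Multiplying $w$ by a constant, we also assume $\lambda_N=1$. Let $u=\pi_Ng_1$ and $v=\pi_Ng_2$. Then $\|L^ju\|_{L^2}$ and $\|L^jv\|_{L^2}$ are at most $C$ for all $j$, and $|Du|\le C$ by \eqref{eq:flux}. Set $k=\lceil N^{\delta/3}\rceil$ and fix integers $K=m\ge\max(2,3M/\delta)$. An interval is \emph{short} if its length is at most $N^{-M}$.

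\smallskip
\noindent\textit{Step 1: a partition adapted to the weight.}
We use adaptive bisection, in the manner of Birman and Solomyak \cite{BS}. Call a closed dyadic interval $J\subset[0,1]$ \emph{heavy} if $r(J)|J|>2$, or if it contains $0$ or $1$.

Each generation has at most $3N+4$ heavy intervals. Otherwise it contains $N+1$ successive triples $J_1<J_2<J_3$ of heavy intervals lying in $(0,1)$. For each triple, consider the function that rises from $0$ to $1$ on $J_1$ with constant flux, stays equal to $1$ up to $J_3$, returns to $0$ on $J_3$ with constant flux, and vanishes elsewhere. Its energy is $1/r(J_1)+1/r(J_3)<|J_2|$, and its squared norm is at least $|J_2|$. These $N+1$ functions have non-overlapping supports, so the min-max principle gives $\lambda_N<1$, a contradiction.

Starting from $[0,1]$, we bisect every heavy interval that is not short. This produces $O(N\log N)$ intervals. We cut each of those that are not heavy into $k$ equal parts. Every resulting part $J$ satisfies $r(J)|J|\le2/k$, and the rest of $[0,1]$ consists of short intervals.

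\smallskip
\noindent\textit{Step 2: Taylor approximation.}
On such a part $J$, let $\bar u$ be the solution of $L^K\bar u=0$ for which $L^j\bar u$ and $DL^j\bar u$, $j<K$, agree with $L^ju$ and $DL^ju$ at the left endpoint. Define $\bar v$ in the same way. For $j<K$, two integrations and the Cauchy--Schwarz inequality give
\[
\|L^j(u-\bar u)\|_{L^2(J)}\le r(J)\,|J|\;\|L^{j+1}(u-\bar u)\|_{L^2(J)} .
\]
It follows that $\|u-\bar u\|_{L^2(J)}\le(2/k)^K\|L^Ku\|_{L^2(J)}$, and likewise for $v$. It also follows that $|D\bar u|\le|Du|+\|L(u-\bar u)\|_{L^2(J)}\le C$.

\smallskip
\noindent\textit{Step 3: control of the flux.}
By Rolle's theorem, $L\bar u$ either vanishes identically on $J$ or has at most $2K$ zeros there. Hence $D\bar u$ has at most $2K+1$ intervals of monotonicity. We cut $J$ where $|D\bar u|$ crosses one of the levels $2^jN^{-2M-1}$, $j\ge0$. This gives $O(\log N)$ pieces, on each of which one of the following holds:
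\begin{itemize}
\item[(a)] $D\bar u$ has constant sign and $\sup|D\bar u|\le2\inf|D\bar u|$;
\item[(b)] $|D\bar u|\le N^{-2M-1}$.
\end{itemize}
Intersecting with $F(I)$, we obtain a partition of $F(I)$ into $O(Nk\log^2N)$ intervals. For those that are not short, put
\[
\veps_J^2=\|\bar u-g_1\|_{L^2(J)}^2+\|\bar v-g_2\|_{L^2(J)}^2 .
\]
By Step 2, $\sum_J\veps_J^2\le C(\veps_N(w)^2+N^{-2M})$.

\smallskip
\noindent\textit{Step 4: rescaling.}
On a short interval, $\Lambda$ is uniformly within $CN^{-2M}$ of an affine function. Let $J=[t_0,t_0+h]$ be one of the other intervals, and let $x_0=Q(t_0)$. We extend $g_1$ and $\theta=g_2'/g_1'$ once and for all from $I$ to smooth functions on $\R$ with positive derivatives, affine outside a compact set. Define
\begin{gather*}
Q_J(t)=\frac{Q(t_0+ht)-x_0}h,\qquad\gamma(y)=\frac{g_1(x_0+hy)-g_1(x_0)}h,\\
\vartheta(y)=\frac{\theta(x_0+hy)-\theta(x_0)}h,\qquad U(t)=\frac{\bar u(t_0+ht)-g_1(x_0)}h,\\
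V(t)=\frac{\bar v(t_0+ht)-g_2(x_0)-h\,\theta(x_0)\,U(t)}{h^2}.
\end{gather*}
The first three assumptions of Lemma \ref{lem:rigid} hold, with $\kappa$ independent of $J$, $w$ and $N$. On the range of $Q_J$, differentiation shows that
\[
h^2\tilde\gamma(y)=g_2(x_0+hy)-g_2(x_0)-h\,\theta(x_0)\,\gamma(y).
\]
Hence $\eta\le Ch^{-5/2}\veps_J$.

In case (a) the lemma applies. In case (b), the bounds $r(J)\le2/h$ and $h>N^{-M}$ show that the oscillation of $U$ is at most $2/N$. Then $\eta\ge c$, and the conclusion of the lemma holds with $\Phi=0$.

The function $\Lambda(t_0+ht)$ differs from $h^2\int_0^tQ_J$ by an affine function. We cut $J$ into $k$ equal parts and replace $\Phi$ on each by a Taylor polynomial of degree less than $m$. This approximates $\Lambda$ in $L^2(J)$ with error at most
\[
Ch^{5/2}(\eta+k^{-m})\le C\big(\veps_J+h^{1/2}N^{-M}\big).
\]
It remains to sum the squares over $J$. The total number of pieces is $O(Nk^2\log^2N)$, which is less than $N^{1+\delta}$ for large $N$.
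\end{proof}

\subsection{Weights attaining the lower bound}\label{sec:upper}

\begin{theo}\label{th:upper}
Let $\mu\in\mathcal P_+$, $\delta\in(0,1)$, $M>0$ and $m\ge2$, and set $K=\lceil M/\delta\rceil$. There exist non-vanishing weights $w_N$ and a constant $C$ such that, for all $N\ge1$ and all $g\in C^{2K+2}([a,b])$,
\[
d_N(g,w_N)\le C\big(\sigma_{n,m}(\Lambda)+N^{-M}\big)\,\|g\|_{C^{2K+2}},\qquad n=\lceil N^{1-\delta}\rceil .
\]
\end{theo}

The weights are obtained by gluing the Stein kernels of the restrictions of $\mu$ to the cells of a partition. We first treat one cell.

\begin{lem}\label{lem:cell}
Let $Q\in C^1([0,1])$ satisfy $Q(0)=0$ and $\kappa^{-1}\le Q'\le\kappa$. Let $\Lambda$ be the Lorenz curve of the law with quantile function $Q$, and let $A$ be the operator associated with its Stein kernel. Then $A$ has compact resolvent and $\lambda_j\ge j(j+1)/(2\kappa^2)$.

Let moreover $p$ be a polynomial of degree less than $m$, with $m\ge2$. Set $E=\Lambda-p$ and $\eta=\|E\|_{L^2}+|E(0)|+|E(1)|$. If $\|\gamma\|_{C^{2K+2}(\R)}\le1$ and $\lambda\ge1$, then
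\[
\|\mathbf 1_{(\lambda,\infty)}(A)\,\gamma(Q)\|_{L^2}\le C(\eta+\lambda^{-K}),
\]
where $C$ depends only on $\kappa$, $K$ and $m$.
\end{lem}

\begin{proof}
Here $dr=dQ/q$ with $q(t)=t\Lambda(1)-\Lambda(t)$. Since $q''=-Q'$ and $q(0)=q(1)=0$, we have $q\ge t(1-t)/(2\kappa)$. The energy $\int(\phi')^2q/Q'\,dt$ therefore dominates $(2\kappa^2)^{-1}\int t(1-t)(\phi')^2dt$. Comparison with the Legendre operator proves the first claim.

We use the notation $\approx$ and $\equiv$ of Lemma \ref{lem:rigid}. We may assume that $\eta$ is small and, adding an affine function to $p$, that $E(0)=E(1)=0$. The coefficients of $p$ are then bounded. Put $P=p'$ and $\zeta=Q-P=E'$. By \eqref{eq:GN}, $\zeta^2\approx0$. The argument preceding \eqref{eq:weak}, with $H=P'$, gives $P'\ge1/(2\kappa)$.

The polynomial $\tilde q=tp(1)-p=q+E$ vanishes at $0$ and $1$. Define recursively
\[
\phi_0=\gamma(P),\qquad S_j=\phi_j'/P',\qquad\phi_{j+1}=(\tilde qS_j)',\qquad\psi_j=\phi_j+S_j\zeta .
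\]
The function $S_j$ is bounded in $C^{2(K-j)+1}$ for $j\le K$. Taylor's formula gives $\psi_0\approx\gamma(Q)$. For $j<K$, integration by parts and \eqref{eq:rules} give
\[
\int S_j\,dQ\equiv\psi_j-\int S_j'\,dE\equiv\psi_j,
\qquad
\int_0^t\psi_{j+1}=\tilde qS_j+S_{j+1}E-\int_0^tS_{j+1}'E .
\]
Taking $t=1$ shows that the mean of $\psi_{j+1}$ is $O(\eta)$. Write $\psi^\circ$ for the centered version of $\psi$. Then $\int_0^t\psi_{j+1}^\circ=qS_j+\omega$ with $\omega\approx0$. By \eqref{eq:flux}, the centered function $\chi=L^{-1}\psi_{j+1}^\circ$ satisfies
\[
d\chi=S_j\,dQ+\frac\omega q\,dQ .
\]
Hardy's inequality $\|\int_t^\infty\omega(s)\,ds/s\|_{L^2(0,\infty)}\le2\|\omega\|_{L^2(0,\infty)}$, used at both endpoints, shows that $\int_{1/2}^t(\omega/q)\,dQ\approx0$. Hence $L^{-1}\psi_{j+1}^\circ\approx\psi_j^\circ$.

Since $L^{-1}$ has norm at most $\kappa^2$ on centered functions, iteration gives $\gamma(Q)^\circ\approx L^{-K}\psi_K^\circ$. As $\psi_K$ is bounded, the spectral theorem concludes the proof.
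\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume that $N$ is large and that $\|g\|_{C^{2K+2}}\le1$. Let $p$ be a piecewise polynomial with at most $n$ pieces such that $E=\Lambda-p$ satisfies $\|E\|_{L^2}\le\sigma_{n,m}(\Lambda)+N^{-M}$.

We first refine the partition in order to control $E$ at the knots. In a piece of length $\ell>N^{-M}$, consider the windows formed by the points at distance between $4^{-j}\ell$ and $2\cdot4^{-j}\ell$ from one endpoint. We do this for both endpoints and for $j=1,2,\dots$, up to the first $j$ with $2\cdot4^{-j}\ell\le N^{-M}$. In each window we add a knot where $|E|$ is minimal. The two cells adjacent to this knot are at most $8$ times as long as the window. We obtain $O(n\log N)$ cells $J=[t_0,t_0+h]$, and
\begin{equation}\label{eq:knots}
\sum_{J:\,h>N^{-M}}\Big(\|E\|_{L^2(J)}^2+hE(t_0)^2+hE(t_0+h)^2\Big)\le C\|E\|_{L^2}^2 .
\end{equation}

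Let $w_J$ be the Stein kernel of $\mu$ conditioned on $Q(J)$, and let $A_J$ be the corresponding operator. It is invariant under affine changes of $x$, and affine functions of $x$ lie in the sum of its eigenspaces for the eigenvalues $0$ and $1$. With $x_0=Q(t_0)$, write
\[
g(x_0+hy)=g(x_0)+hg'(x_0)y+h^2\gamma(y).
\]
The function $\gamma$ has an extension from the rescaled cell that is bounded in $C^{2K+2}(\R)$. For $\lambda\ge1$, Lemma \ref{lem:cell} gives, after rescaling,
\[
\|\mathbf 1_{(\lambda,\infty)}(A_J)g\|_{L^2(J)}^2\le C\Big(\|E\|_{L^2(J)}^2+hE(t_0)^2+hE(t_0+h)^2+h^5\lambda^{-2K}\Big).
\]
When $h\le N^{-M}$ we use instead the trivial bound $Ch^5$.

Let $A_0=\bigoplus_JA_J$, and choose $\lambda\in[N^\delta,2N^\delta]$ outside its spectrum. By \eqref{eq:knots},
\begin{equation}\label{eq:A0}
\|\mathbf 1_{(\lambda,\infty)}(A_0)g\|_{L^2}\le C\big(\sigma_{n,m}(\Lambda)+N^{-M}\big).
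\end{equation}
By the first part of the lemma, $A_0$ has at most $Cn\sqrt\lambda\log N\le N$ eigenvalues in $[0,\lambda]$, counted with multiplicity.

It remains to reconnect the cells. Let $w_0$ be equal to $w_J$ on each $Q(J)$. This function is continuous, and $w_0(x)\le C|x-z|$ near each knot $z$. A unit jump at $z$ is thus a limit, in the form norm of $A_0$, of Lipschitz functions: interpolating linearly in $\log(x-z)$ on $[z+\tau^2,z+\tau]$ costs an energy $O(1/|\log\tau|)$. So the form of $A_0$ is the closure of $\int w_0(\phi')^2d\mu$ defined on $H^1(a,b)$.

The forms of the non-vanishing weights $w_0+1/k$ have domain $H^1(a,b)$ and decrease to this closable form as $k\to\infty$. By monotone convergence of forms \cite[Theorem VIII.3.11]{Kato}, their operators converge to $A_0$ in the strong resolvent sense. Their spectral projections on $[0,\lambda]$ then converge strongly. The convergence is uniform on the unit ball of $C^{2K+2}$, which is relatively compact in $L^2$. By the min-max principle these projections have rank at most $N$. In view of \eqref{eq:A0}, we may take $w_N=w_0+1/k$ with $k$ large enough.
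\end{proof}

\subsection{When the weight does not depend on the truncation}\label{sec:fixed}

We return to the variable $x$. For a compact interval $I$ and $s>0$, let $\B^s(I)$ be the Besov space $B^s_{2,\infty}(I)$. Given any integer $l>s$, a function $\phi$ belongs to $\B^s(I)$ if and only if there are $\phi_N\in H^l(I)$ with
\begin{equation}\label{eq:K}
\|\phi-\phi_N\|_{L^2(I)}+N^{-l}\|\phi_N\|_{H^l(I)}=O(N^{-s}).
\end{equation}
Equivalently, its differences of order $l$ and step $h$ are $O(h^s)$ in $L^2$. Replacing $O$ by $o$ defines $\B_0^s(I)$, the closure of the smooth functions in $\B^s(I)$.

We use the following standard facts \cite{DL,RS}. A function belongs to $\B^{s+1}$ if and only if its derivative belongs to $\B^s$. For $s>1/2$, both $\B^s$ and $\B_0^s$ are algebras, stable under taking primitives, exponentials and reciprocals of positive elements, and $\B^s$ acts by multiplication on $\B^t$ for $0<t\le s$. Finally $C^s\subset\B^s$, and a continuous piecewise smooth function with a corner belongs to $\B^{3/2}\setminus\B_0^{3/2}$.

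\begin{theo}\label{th:fixed}
Let $s>1$.
\begin{itemize}
\item[(i)] Assume that $\mu\in\mathcal P_+$ and $\rho\in\B^s([a,b])$, or that $\mu$ is triangular with an interior mode and $s=3/2$. Then $\wlin$ is admissible and
\[
d_N(g,\wlin)\le CN^{-s-2}\|g\|_{\B^{s+2}} .
\]
\item[(ii)] Let $(g_1,g_2)$ be a non-degenerate pair on $I\subset(a,b)$, and let $w$ be any admissible weight. If $\veps_N(w)=O(N^{-s-2})$, then $\rho\in\B^s(I)$. If $\veps_N(w)=o(N^{-s-2})$, then $\rho\in\B_0^s(I)$.
\end{itemize}
\end{theo}

\begin{proof}
(i) In both cases $\wlin\in\B^s\subset H^1$. In the triangular case this is because $\wlin$ is continuous and quadratic on each side of the mode. Moreover $\wlin$ is comparable to $(x-a)(b-x)$, and $\rho$ is comparable to $1$ or to $(x-a)(b-x)$. Comparison with the corresponding Jacobi operator shows that $\wlin$ is admissible and that $\lambda_N\ge cN^2$.

By \eqref{eq:flux}, $H^2\subset\D(A)$, and $L\phi=\wlin\phi''-(x-\bar x)\phi'$ on $H^2$. Thus $L$ maps $H^3$ to $H^1\subset\D(A^{1/2})$, and $d_N(\phi,\wlin)\le CN^{-3}\|\phi\|_{H^3}$. By \eqref{eq:K}, we deduce $d_N(\phi,\wlin)\le CN^{-t}\|\phi\|_{\B^t}$ for $0<t<3$. The operator $L$ also maps $\B^{t+2}$ to $\B^t$ for $0<t\le s$. Writing $s+2=2k+t$ with $0<t\le2$, we conclude that
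\[
d_N(g,\wlin)\le\lambda_N^{-k}\,d_N(L^kg,\wlin)\le CN^{-s-2}\|g\|_{\B^{s+2}} .
\]

(ii) Testing with sine functions supported in $I$ gives $\lambda_N\le CN^2$. For $g\in\{g_1,g_2\}$ we thus have
\begin{equation}\label{eq:bern}
\|(1+A)^{j/2}(\pi_{2N}-\pi_N)g\|_{L^2(\mu)}\le C_jN^j\,d_N(g,w).
\end{equation}
We sum over dyadic blocks, as in Bernstein's inverse theorem \cite{DL}. This shows that $Lg\in\D(A^{j/2})$ for $j<s$, and that for $l>s$
\begin{equation}\label{eq:KA}
\|Lg-\pi_NLg\|_{L^2(\mu)}+N^{-l}\|(1+A)^{l/2}\pi_NLg\|_{L^2(\mu)}=O(N^{-s}),
\end{equation}
with $o$ in place of $O$ under the second assumption.

By \eqref{eq:flux}, $w\rho g_1'\in H^1(I)$, so $w\rho\in H^1(I)$. With $\tau=(w\rho)'/\rho$, we have $Lg_k=wg_k''+\tau g_k'$ on $I$ for $k=1,2$. The determinant of this system does not vanish. Hence $w$ and $\tau$ are combinations of $Lg_1$ and $Lg_2$ with smooth coefficients. Since $s>1$ and $\D(A^{1/2})$ embeds in $H^1(I)$, we get $w,\tau\in H^1(I)$.

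Suppose that $w,\tau\in H^j(I)$ for some $j\ge1$. The identity $\phi''=(L\phi-\tau\phi')/w$ shows, by induction on $l$, that $\D(A^{l/2})$ embeds continuously in $H^l(I)$ for $l\le j+2$. If $j+1<s$, it follows that $Lg_1,Lg_2\in H^{j+1}(I)$, and so $w,\tau\in H^{j+1}(I)$. We therefore reach an integer $j\ge s-1$.

Taking $l=j+2$ in \eqref{eq:KA} and \eqref{eq:K}, we find that $Lg_1$ and $Lg_2$ belong to $\B^s(I)$, or to $\B_0^s(I)$ under the second assumption. The same holds for $w$ and $\tau$. Since $\rho$ is a constant multiple of $w^{-1}\exp(\int\tau/w)$, it holds for $\rho$.
\end{proof}

\section{Link with global sensitivity analysis}\label{sec:gsa}

\subsection{The bias of the lower bounds}
Fix $i$ and let $\mu$ be the law of $X_i$. A \emph{smooth model} is a $C^\infty$ function $f$ on a compact box containing the support of $X$, with $\Var(f(X))>0$. For an admissible weight $w$, let $(e_\alpha)$ be the tensor product of the basis $(e_n)$ with orthonormal bases for the other inputs. By Parseval's formula,
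\begin{equation}\label{eq:bias}
R_N(f,w):=S_i^\tot-\frac{\sum_{\alpha:\,1\le\alpha_i\le N}\langle f,e_\alpha\rangle^2}{\Var(f(X))}
=\frac{\Esp\big[d_N(f(\cdot,X_{-i}),w)^2\big]}{\Var(f(X))}.
\end{equation}
The other indices are unrestricted in this sum. Any truncation with $\alpha_i\le N$ therefore has a bias at least $R_N(f,w)$, whether its coefficients are computed from $f$ or from its derivatives.

\begin{Def}\label{def:nd}
A smooth model is non-degenerate at $x_0\in[a,b]$ if the random variables $\partial_if(x_0,X_{-i})$ and $\partial_i^2f(x_0,X_{-i})$ are linearly independent in $L^2$. It is non-degenerate if this holds at every $x_0\in[a,b]$.
\end{Def}

A polynomial model that is degenerate at every point has the form \eqref{eq:product} almost surely. Indeed, the $L^2$-valued polynomial $x\mapsto\partial_if(x,X_{-i})$ then has constant direction on any interval where it does not vanish, and so takes all its values in one line. Among polynomial models, those that escape our lower bounds thus have the form arising in the equality case of \cite[Proposition 4.2]{HJR}.

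Suppose that $f$ is non-degenerate at $x_0$. Let $\xi_1,\xi_2$ be the dual basis of the two random variables above in their span, and set $g_k(x)=\Esp[f(x,X_{-i})\,\xi_k]$. At $x_0$ we have $g_1'=g_2''=1$ and $g_1''=g_2'=0$. Hence $(g_1,g_2)$ is a non-degenerate pair near $x_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:reduce}
\veps_N(w)^2\le C\,R_N(f,w)\qquad\text{for all $N$ and all admissible $w$.}
\end{equation}

\subsection{Optimal rates for total Sobol indices}
Define
\[
\alpha(\mu)=\sup\big\{\alpha\ge0:\ \sigma_{n,m}(\Lambda)=O(n^{-\alpha})\text{ for some }m\big\},
\]
which may be infinite.

\begin{theo}\label{th:gsa}
Let $\mu\in\mathcal P_+$ and let $f$ be a smooth non-degenerate model.
\begin{itemize}
\item[(i)] With the infimum taken over all admissible weights,
\[
\sup\Big\{\beta\ge0:\ \inf_wR_N(f,w)=O(N^{-\beta})\Big\}=2\alpha(\mu).
\]
Every exponent $\beta<2\alpha(\mu)$ is achieved by a sequence of non-vanishing weights that does not depend on $f$.
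\item[(ii)] Let $s>1$. If $\rho\in\B^s([a,b])$, then $R_N(f,\wlin)=O(N^{-2s-4})$. If $R_N(f,w)=O(N^{-2s-4})$ for one admissible weight $w$, then $\rho\in\B^s(I)$ for every compact interval $I\subset(a,b)$.
\end{itemize}
\end{theo}

\begin{proof}
If $\sigma_{n,m}(\Lambda)=O(n^{-\alpha})$, then Theorem \ref{th:upper} and \eqref{eq:bias} give $R_N(f,w_N)=O(N^{-2\alpha(1-\delta)})$. Conversely, assume that $\inf_wR_N(f,w)=O(N^{-2\alpha})$. By compactness, $[a,b]$ is a finite union of intervals, each carrying a non-degenerate pair that satisfies \eqref{eq:reduce}. We apply Theorem \ref{th:lower} on each of them. As $\sigma_{n,m}$ is non-increasing in $n$ and $m$, we get $\sigma_{n,m}(\Lambda)=O(n^{-\alpha/(1+\delta)})$ for some $m$. Letting $\delta\to0$ proves (i).

Part (ii) follows from Theorem \ref{th:fixed}, \eqref{eq:bias} and \eqref{eq:reduce}, since Besov regularity is a local property.
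\end{proof}

In particular, under these assumptions, a fixed weight can give convergence faster than every power of $N$ only if $\rho\in C^\infty(a,b)$. Polynomial chaos has this property for every smooth model, whatever the density.

\subsection{Summary and guidelines for choosing weights}
For smooth non-degenerate models and $\mu\in\mathcal P_+$, the optimal exponent depends only on the law of the input. Learning the weight from the model may improve constants, but it cannot improve this exponent. Among fixed weights, $\wlin$ achieves every rate $N^{-2s-4}$, $s>1$, that another weight achieves, provided that $\rho$ is smooth near $a$ and $b$.

A fixed non-vanishing weight is slower, because of a boundary effect that is classical for smooth coefficients \cite{GO}. If $w(a)\rho(a)>0$, then $R_N(f,w)$ is not $o(N^{-3})$. Otherwise, take $g=g_1$ in \eqref{eq:reduce} with $x_0=a$, so that $g'(a)=1$ and $d_N(g,w)=o(N^{-3/2})$. By \eqref{eq:bern}, $\|L\pi_Ng\|_{L^2(\mu)}=o(N^{1/2})$. By \eqref{eq:flux}, $(\pi_Ng)'$ then tends to $0$ uniformly on $[a,a+1/N]$. This forces $d_N(g,w)\ge cN^{-3/2}$, a contradiction.

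Our results concern the truncation bias and not the sampling error. They do not address the sparse selection of $N$ eigenfunctions of arbitrarily high index. We do not know whether the factors $N^{\pm\delta}$ can be removed from Theorems \ref{th:lower} and \ref{th:upper}.

\section{Applications}\label{sec:appli}

\subsection{Illustration with toy models}
\mbox{}\smallskip

\noindent\textit{A density for which tuning does not improve the exponent.}
Let $s>1$ be a non-integer, and set
\[
W(t)=\sum_{j\ge0}2^{-j(s+2)}\cos(2^{j+1}\pi t),\qquad Q(t)=t+c_0W'(t).
\]
The Weierstrass function $W$ is of class $C^{s+2}$. For small $c_0>0$, $Q$ is the quantile function of a law $\mu\in\mathcal P_+$ on $[0,1]$. Its density is of class $C^s$, and is as close to $1$ as we wish. We check in Appendix \ref{app} that $\sigma_{n,m}(\Lambda;T)\ge c_{m,T}\,n^{-s-2}$ for every $m$ and every interval $T$ of positive length.

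Let $f$ be a smooth model that is non-degenerate at one point at least, for instance any polynomial that is not almost surely of the form \eqref{eq:product}. Theorems \ref{th:lower} and \ref{th:fixed}, with \eqref{eq:bias} and \eqref{eq:reduce}, give for every $\delta>0$ and all large $N$
\[
N^{-2s-4-\delta}\le\inf_wR_N(f,w)\le R_N(f,\wlin)\le CN^{-2s-4}.
\]
This applies to the index of $X_1$ in $f(X)=X_1+X_1^2X_2$, with $X_2$ non-constant. For this model, polynomial chaos is exact with $N=2$.

\medskip
\noindent\textit{A density with a corner.}
Let $\mu\in\mathcal P_+$ have a piecewise $C^\infty$ density with a corner, and let $f$ be smooth and non-degenerate. Since $\rho\in\B^{3/2}\setminus\B_0^{3/2}$, Theorem \ref{th:fixed} shows that $\wlin$ gives a bias $O(N^{-7})$ and that no fixed weight gives $o(N^{-7})$. On the other hand, $\Lambda$ is piecewise smooth, so $\alpha(\mu)=\infty$ and $\inf_wR_N(f,w)$ decays faster than every power of $N$. Fixed weights and weights depending on $N$ can therefore behave very differently.

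\subsection{Application to a flood model}
In the flood model studied in \cite[Section 5.3]{HJR}, the maximal annual overflow can be written as
\[
S=Z_v-H_d-C_b+\Theta\,(Z_m-Z_v)^{-3/10}.
\]
Here $\Theta$ is a smooth, positive and non-constant function of four further inputs. All the inputs are bounded and $Z_m-Z_v\ge3$, so the model is smooth. The downstream level $Z_v$ is triangular on $[49,51]$, with mode $50$. The first two derivatives of $S$ with respect to $Z_v$ are
\[
1+\tfrac3{10}\,\Theta\,(Z_m-Z_v)^{-13/10}\qquad\text{and}\qquad\tfrac{39}{100}\,\Theta\,(Z_m-Z_v)^{-23/10}.
\]
Letting $\Theta$ vary shows that they are linearly independent at $Z_v=50$. Theorem \ref{th:fixed}, with \eqref{eq:bias} and \eqref{eq:reduce}, gives for the total index of $Z_v$
\[
R_N(S,\wlin)=O(N^{-7}),\qquad\limsup_{N\to\infty}N^7R_N(S,w)>0\quad\text{for every admissible }w .
\]

\appendix
\section{}\label{app}
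We prove the lower bound on $\sigma_{n,m}(\Lambda;T)$ used in Section \ref{sec:appli}, where $\Lambda(t)=t^2/2+c_0(W(t)-W(0))$. We may assume that $m>s+2$. On a dyadic interval $[t_0,t_0+h]$ with $h=2^{-k}$, splitting the series at $j=k$ gives
\[
h^{-s-2}\,W(t_0+ht)=W(t)+\phi(t),\qquad\|\phi^{(m)}\|_\infty\le C_m:=(2\pi)^m\sum_{j\ge1}2^{j(s+2-m)} .
\]

The set of functions with $\|\phi^{(m)}\|_\infty\le C_m$ is closed in $L^2(0,1)$, and it does not contain $W$. Indeed, if $W$ belonged to $W^{m,\infty}(0,1)$, the identity $W(t)=\cos(2\pi t)+2^{-s-2}W(2t)$ would give the same regularity on $(0,2)$, and hence on the circle. This contradicts the size of the Fourier coefficients of $W$. So $W$ is at positive distance from this set, which is symmetric and stable under adding polynomials of degree less than $m$.

Consequently, on every dyadic interval of length $h$, the $L^2$ distance from $\Lambda$ to these polynomials is at least $ch^{s+5/2}$. Choose $h$ of order $1/n$ such that $T$ contains at least $2n$ dyadic intervals of length $h$. Given a partition of $T$ into at most $n$ pieces, at least $n$ of these intervals have no knot in their interior. Hence
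\[
\sigma_{n,m}(\Lambda;T)^2\ge c\,n\,h^{2s+5}\ge c_{m,T}^2\,n^{-2s-4}.
\]

\end{document}
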